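# Exponential Jamming and a Sharp Switching Threshold for a Hybrid Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaelo's hybrid conjugate gradient method changes formula when $g_k^Tg_{k-1}/\|g_k\|^2$ leaves the interval $[0,1]$, and it converges globally under the weak Wolfe conditions. We show that, on a function with $L$-Lipschitz gradient and initial gap $\Delta$, it can need $\exp(cL\Delta/\epsilon^2)$ iterations to bring the gradient norm below a small tolerance $\epsilon$. This is best possible up to the constant $c$. The example is a smooth function of two variables. Every step is the unique global minimizer on its search line and satisfies the strong Wolfe conditions, for any prescribed sufficient decrease parameter below $1/2$. The endpoint $1$ is exactly critical. With the interval $[0,b]$ and any $b>1$, weak Wolfe steps give $O(\epsilon^{-4})$ iterations, and Wolfe steps that are also global line minimizers give $O(\epsilon^{-2}\log\epsilon^{-1})$.

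**Key words:** *hybrid conjugate gradient, worst-case complexity, exact line search, Wolfe conditions, jamming*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous gradient. Writing $g_k=\nabla f(x_k)$, a nonlinear conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

Three classical parameters are those of Fletcher and Reeves (FR) [7], Polak, Ribière and Polyak (PRP), and Dai and Yuan (DY) [3],

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

where $y_{k-1}=g_k-g_{k-1}$. The step length is usually subject to the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

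$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$

with $0<\delta<\sigma<1$. The strong Wolfe conditions replace (1.4) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

Powell [10] observed that the FR method can jam: on a spherical quadratic, a poor search direction is followed by equally poor ones, and the iterates spiral slowly inwards. Hybrid methods are meant to prevent this while retaining global convergence. Touati-Ahmed and Storey [12] use $\beta_k^{PRP}$ when $0\le\beta_k^{PRP}\le\beta_k^{FR}$ and $\beta_k^{FR}$ otherwise. Their test is equivalent to $0\le t_k\le1$, where

$$t_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}.$$

Kaelo [9], building on [4, 13, 14], uses the same test to choose between a Wei-Yao-Liu type formula and a DY type formula. He proves sufficient descent and $\liminf\|g_k\|=0$ under the weak Wolfe conditions, without giving a rate.

Steepest descent needs $O(\epsilon^{-2})$ iterations to reach $\|g_k\|<\epsilon$, and this exponent is sharp [1]. Polynomial bounds are known for conjugate gradient methods with suitable restart tests [2]. Worst cases of FR and PRP on strongly convex functions are studied in [5]. Powell [11] and Diao [6] construct nonconvergent sequences for PRP and related methods, but such examples cannot exist for the globally convergent hybrids above. We know of no published superpolynomial lower bound for the hybrids of [9] or [12].

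We prove an exponential lower bound for both, in two variables and with global line minimization, for $\delta<1/2$. The construction starts from Powell's spiral and must overcome two obstacles.

First, a single spiral does not suffice. After a short exact step, the hybrid uses the FR parameter only if $t_k>1$, and then the gradient norm falls and the search direction improves. We therefore renew the jam by jumping to a lower well, where the gradient is larger and points the opposite way.

Second, the search lines of a spiral sweep the plane many times, so a global line search should find the lower well too early. We tune the spiral so that these lines fall into narrow beams. Only the last line passes through a gap between the beams, and the next well is placed in that gap.

Section 2 describes the method with an adjustable threshold $b$. Section 3 proves the lower bound for $b\le1$. Section 4 gives polynomial bounds for $b>1$ and determines how large the level set of a planar example with exact steps must be. Section 5 concludes.

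## 2 Description of the Method

Let $\phi_k$ be the angle between $g_k$ and $g_{k-1}$. For $\mu>1$ and $b\ge0$, put

$$\beta_k=\frac{\omega_k\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad \omega_k=\begin{cases}1-\cos\phi_k,&0\le t_k\le b,\\ 1,&\text{otherwise.}\end{cases}\tag{2.1}$$

Thus $0\le\omega_k\le1$. For $b=1$, this is formula (2.3) of [9], and the following is Kaelo's algorithm.

**Algorithm 2.1.** Hybrid method with threshold $b$

1. Choose $x_0$, $\mu>1$, $b\ge0$, $0<\delta<\sigma<1$ and $\epsilon>0$. Set $k=0$.
2. If $\|g_k\|<\epsilon$, stop.
3. Form $d_k$ from (1.2) and (2.1).
4. Find $\alpha_k>0$ satisfying (1.3) and (1.4), and set $x_{k+1}=x_k+\alpha_kd_k$.
5. Increase $k$ by one and return to Step 2.

Let $N$ be the index at which the algorithm stops. We call a run *exact* if every $\alpha_k$, besides satisfying the Wolfe conditions, minimizes $f(x_k+\alpha d_k)$ over all $\alpha\ge0$. An exact run satisfies the strong Wolfe conditions. A global minimizer need not satisfy (1.3), so the existence of an exact run is part of what we prove for our examples.

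We use the notation

$$e_k=\frac{d_k}{\|d_k\|},\quad h_k=-g_k^Te_k,\quad s_k=\|x_{k+1}-x_k\|,\quad \Delta_k=f(x_k)-f(x_{k+1}).$$

Condition (1.3) then reads $\Delta_k\ge\delta h_ks_k$. The first lemma is the argument of [3, 9] with the factor $\omega_k$ retained.

**Lemma 2.2.** *In every run, $h_0=\|g_0\|$, and for $1\le k<N$ we have $h_k>0$ and*

$$h_k^{-2}\le\omega_k^2h_{k-1}^{-2}+\|g_k\|^{-2}.\tag{2.2}$$

*Proof.* Let $q_k=-g_k^Td_k$ and suppose that $q_{k-1}>0$. With $v=g_k^Td_{k-1}$, the denominator in (2.1) is $Q=\mu|v|+v+q_{k-1}>0$. Hence

$$q_k=\|g_k\|^2\,\frac{Q-\omega_kv}{Q}\ge\frac{\|g_k\|^2q_{k-1}}{Q}>0,$$

so $0\le\beta_k\le\omega_kq_k/q_{k-1}$. Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2q_k-\|g_k\|^2\le\beta_k^2\|d_{k-1}\|^2+q_k^2/\|g_k\|^2.$$

Division by $q_k^2$ proves (2.2). □

**Lemma 2.3.** *Let $k\ge1$ and suppose that $g_{i+1}^Td_i=0$ for all $i<k$. Then $g_k^Td_k=-\|g_k\|^2$, $\beta_k=\omega_k\beta_k^{FR}$, and*

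$$e_k=\cos\psi_k\,e_{k-1}-\sin\psi_k\,\frac{g_k}{\|g_k\|},\qquad \cot\psi_k=\frac{\omega_k\|g_k\|}{h_{k-1}},\qquad h_k=\|g_k\|\sin\psi_k,\tag{2.3}$$

*where $0<\psi_k\le\pi/2$.*

*Proof.* By (1.2), $g_i^Td_i=-\|g_i\|^2$ for $i\le k$. So the denominator in (2.1) is $\|g_{k-1}\|^2$, and $d_i/\|g_i\|^2=e_i/h_i$. Equation (1.2) becomes

$$e_k/h_k=\omega_ke_{k-1}/h_{k-1}-g_k/\|g_k\|^2.$$

The two terms on the right are orthogonal, which gives (2.3). □

We set $\psi_0=\pi/2$. Jamming means that the turning angle $\psi_k$ stays small.

## 3 Worst-Case Behaviour of the Method

The following assumptions imply those of [9].

**Assumption 3.1.** *The function $f$ is bounded below on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta$.*

**Assumption 3.2.** *The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

Put $K=L\Delta/\epsilon^2$. The method, the Wolfe conditions and exactness are preserved by positive rescalings of $f$ and $x$. We first record the bound that is implicit in the convergence proof of [9].

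**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, every run satisfies*

$$\Delta_k\ge\frac{\delta(1-\sigma)}{L}h_k^2,\qquad h_k^2\ge\frac{\epsilon^2}{k+1}\qquad(k<N),\tag{3.1}$$

*and consequently*

$$N+1\le\exp\Big(\frac{K}{\delta(1-\sigma)}\Big).\tag{3.2}$$

*Proof.* By (1.4), $(1-\sigma)h_k\le y_k^Te_k\le Ls_k$. Together with (1.3), this gives the first inequality. The second follows from (2.2). Summation yields $K\ge\delta(1-\sigma)\sum_{k<N}(k+1)^{-1}\ge\delta(1-\sigma)\log(N+1)$. □

For the rest of this section, fix $\delta<1/2$. Fix also a nonincreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,1/2]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$.

The next lemma constructs one spiral and its well. Property (i) provides the gap between the beams.

**Lemma 3.4.** *There is an integer $m_0=m_0(\delta)\ge7$ with the following property. Let $m\ge m_0$ be an integer, $\tau=\pi/m$, $a>0$ and $4a\le R\le16a$. Then there are an integer $M\ge m^2/15$, angles $0=\vartheta_0<\dots<\vartheta_M$ with increments $\eta_i=\vartheta_i-\vartheta_{i-1}<\pi/2$, and a smooth function $w:[0,\infty)\to[\max\{1/2,2\delta\},1]$, constant near $0$, such that, with*

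$$r_1=R,\qquad r_{i+1}=r_i\cos\eta_i\quad(1\le i\le M),$$

*the following hold.*

*(i) $\vartheta_M\equiv\tau/2\pmod{2\pi}$, and $\operatorname{dist}(\vartheta_i-\vartheta_M,\pi\mathbb Z)\ge\tau/4$ for $0\le i<M$.*

*(ii) $a\le r_{M+1}\le2a$.*

*(iii) $w(r_i)=\tau\cot\eta_i$ for $1\le i\le M$, and these values strictly decrease with $i$.*

*(iv) $0\le rw'(r)\le2$ for all $r\ge0$.*

*Proof.* All estimates are for sufficiently large $m$, uniformly in $a$ and $R$. Let $P$ be the least positive even integer with $R\cos^{Pm}\tau\le2a$, and let $M=Pm$. Since $R\ge4a$ and $-\log\cos\tau\le\tau^2$, we have $M\ge(\log2)/\tau^2\ge m^2/15$. Define

$$E_i=\frac{2^{i/m}-1}{2(2^P-1)},\qquad\vartheta_i=\tau(i+E_i).$$

Then $\eta_i=\tau(1+\xi_i)$, where $\xi_i=E_i-E_{i-1}$. From $2^{1/m}-1\le1/m$ we obtain

$$0<\xi_i\le\frac1m,\qquad0<\xi_{i+1}-\xi_i\le\frac1{m^2},\qquad\sum_{i=1}^M\xi_i=\frac12.\tag{3.3}$$

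(i) We have $\vartheta_M=P\pi+\tau/2$. Let $i<M$, and let $i'$ be its remainder modulo $m$. Then

$$\vartheta_i-\vartheta_M\equiv\tau(i'+E_i-1/2)\pmod\pi.$$

If $i'=0$, then $i\le M-m$ and $E_i\le1/4$, so the right side lies in $[-\tau/2,-\tau/4]$. Otherwise it lies in $[\tau/2,\pi-\tau]$.

(ii) Clearly $r_{M+1}\le R\cos^M\tau\le2a$. Also, $\log\cos\eta_i\ge\log\cos\tau-\tau\xi_i\tan2\tau$. By (3.3) and the minimality of $P$,

$$r_{M+1}\ge2a\,(\cos\tau)^{2m}\exp(-\tfrac12\tau\tan2\tau)\ge a.$$

(iii), (iv) The numbers $w_i=\tau\cot\eta_i$ strictly decrease, are at most $1$, and tend to $1$ uniformly as $m\to\infty$. By (3.3),

$$w_i-w_{i+1}\le\frac{\tau^2}{m^2\sin^2\tau}\le\frac2{m^2},\qquad r_i-r_{i+1}\ge r_i(1-\cos\tau)\ge\frac{4r_i}{m^2}.$$

Set $w=w_1$ on $[r_1,\infty)$ and $w=w_M$ on $[0,r_M]$. On $[r_{i+1},r_i]$, for $1\le i<M$, set

$$w(r)=w_i-(w_i-w_{i+1})\,\chi\Big(\frac{r-r_{i+1}}{r_i-r_{i+1}}\Big).$$

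This function is smooth and satisfies (iii) and (iv). □

The associated well is $\Phi(x)=\int_0^{\|x\|}rw(r)\,dr$ on $\mathbb R^2$. It is smooth, and its Hessian has eigenvalues $w$ and $w+rw'$. Hence

$$\nabla\Phi(x)=w(\|x\|)\,x,\qquad\tfrac14\|x\|^2\le\Phi(x)\le\tfrac12\|x\|^2,\qquad\|\nabla^2\Phi\|\le3.\tag{3.4}$$

We now join such wells into a chain. In the next lemma, the algorithm stops only at a zero gradient.

**Lemma 3.5.** *Let $A=400$ and $J\in\{1,2,\dots\}\cup\{\infty\}$. Let $a_0=1$, $a_{j-1}/2\le a_j\le a_{j-1}$ and $\sum_{j=1}^Ja_j^2<\infty$. There is $f\in C^\infty(\mathbb R^2)$ with*

$$f(0)=0,\qquad f\ge-A^2\sum_{j=1}^Ja_j^2,\qquad\|\nabla^2f\|\le L_0,$$

*where $L_0$ is an absolute constant, such that the following hold for all $b\in[0,1]$, $\mu>1$ and $\sigma\in(\delta,1)$.*

*(a) There is an exact run from $x_0=0$, and each $x_{k+1}$ is the unique minimizer of $f$ on the whole line $x_k+\mathbb Rd_k$.*

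*(b) $\|g_0\|=\pi/m_0$, and $x_0$ is followed by $J$ consecutive blocks of iterates. Block $j$ has at least $16^j$ iterates, all with $\|g_k\|\ge a_j/2$.*

*(c) $t_1=0$, and $t_k\notin[0,1]$ at every other iterate of these blocks.*

*(d) If $J<\infty$, then $f$ is coercive and $\{f\le0\}$ has diameter at most $C(\delta)4^J$.*

*Proof.* Write $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and put

$$\tau_j=\frac{\pi}{4^jm_0},\qquad\Lambda_j=\frac{A^2a_j}{8\tau_j},\qquad v_j=A^2\sum_{i=1}^ja_i^2,\qquad\varsigma_j=(-1)^{j-1},\qquad\Theta_j=\frac12\sum_{i=1}^j\varsigma_i\tau_i.$$

Well $j$ will have depth $v_j$, and its spiral will have orientation $\varsigma_j$. The step that leaves it will have length $\Lambda_j$ and direction $u(\Theta_j)$.

*Step 1: the points.* Set $z_0=X_0=0$ and $H_0=\tau_0$. Suppose that $X_{j-1}$ and $H_{j-1}\in[\tau_{j-1}a_{j-1},2\tau_{j-1}a_{j-1}]$ are given. Apply Lemma 3.4 with

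$$m=4^jm_0,\qquad a=a_j,\qquad R=H_{j-1}/\tau_j\in[4a_j,16a_j].$$

Call the resulting well $\Phi_j$. We suppress the index $j$ on $M,\vartheta_i,\eta_i,r_i$ and $w$, and note that $M\ge16^j$. Define

$$u_{j,i}=u(\Theta_{j-1}+\varsigma_j\vartheta_i),\qquad\nu_{j,i}=u\big(\Theta_{j-1}+\varsigma_j(\vartheta_i-\pi/2)\big)\qquad(0\le i\le M),$$

$$p_{j,i}=z_j+r_i\nu_{j,i-1}\qquad(1\le i\le M).$$

The centre $z_j$ is chosen so that $p_{j,1}=X_{j-1}+\Lambda_{j-1}u(\Theta_{j-1})$. Put $X_j=p_{j,M}$ and $H_j=\tau_jr_{M+1}$. By Lemma 3.4(ii), the induction continues. By Lemma 3.4(i), $u_{j,M}=u(\Theta_j)$. Elementary trigonometry gives

$$u_{j,i}=\cos\eta_i\,u_{j,i-1}-\sin\eta_i\,\nu_{j,i-1},\qquad p_{j,i+1}=p_{j,i}+r_i\sin\eta_i\,u_{j,i}.\tag{3.5}$$

For $0\le i<M$, let $\mathcal S_{j,i}=p_{j,i+1}+\mathbb Ru_{j,i}$. The point of this line nearest to $z_j$ is $p_{j,i+1}$.

*Step 2: the lines avoid all later wells.* Let $0\le j<j'$, $\kappa=j'-j$ and $V=\sum_{i=j}^{j'-1}\Lambda_iu(\Theta_i)$. All points of block $i$ lie within $16a_i$ of $z_i$, so

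$$\|z_{j'}-z_j-V\|\le32\kappa a_j.$$

The series defining $\Theta_i$ alternates, so $|\Theta_i-\Theta_j|\le\tau_j/8$ for $i\ge j$. Thus $V$ makes an angle of at most $\tau_j/8$ with $u(\Theta_j)$. Its terms have positive inner products with one another, and $\Lambda_{i+1}\ge2\Lambda_i$. Hence

$$\|V\|\ge\Lambda_{j'-1}\ge\max\{\kappa\Lambda_j,\ j'\Lambda_0\}.$$

In particular,

$$\|z_{j'}-z_j\|\ge(A^2/8-32)j'>4Aj'.\tag{3.6}$$

If $j\ge1$, Lemma 3.4(i) shows that each line $\mathcal S_{j,i}$ makes an angle of at least $\tau_j/8$ with $V$. Since $\sin(\tau_j/8)\ge\tau_j/16$,

$$\operatorname{dist}(z_{j'},\mathcal S_{j,i})\ge\frac{\kappa\Lambda_j\tau_j}{16}-32\kappa a_j-16a_j\ge\Big(\frac{A^2}{128}-48\Big)\kappa a_j\ge3A\kappa a_j.\tag{3.7}$$

*Step 3: the function.* Let $\Xi(t)=(t-1)\chi(t)$. This function is nondecreasing, equals $t-1$ for $t\le1/2$, vanishes for $t\ge1$, and satisfies $\Xi(t)\ge\min\{t-1,0\}$. For $x=(x^{(1)},x^{(2)})$, define

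$$W_0(x)=-\tau_0x^{(1)}\chi(\|x\|^2),\qquad W_j(x)=v_j\,\Xi\big(\Phi_j(x-z_j)/v_j\big),\qquad f=\sum_{j=0}^JW_j.$$

For $j\ge1$, the support of $W_j$ lies within $2\sqrt{v_j}\le2A\sqrt j$ of $z_j$. By (3.6), the supports are disjoint and locally finite. On the support of $W_j$, (3.4) gives $\|\nabla\Phi_j\|^2\le4\Phi_j\le4v_j$, and so

$$\|\nabla^2W_j\|\le3\max_{[0,1]}|\Xi'|+4\max_{[0,1]}|\Xi''|.$$

The asserted smoothness and bounds follow.

If $J<\infty$, all supports lie in a square $[-S,S]^2$ with $1\le S\le C(\delta)4^J$. In that case we add $G(|x^{(1)}|-S)+G(|x^{(2)}|-S)$ to $f$, where $G(t)=t^2(1-\chi(t))$. The added term is smooth, nonnegative and zero on the square, and its Hessian is bounded by an absolute constant. This proves (d).

Within distance $17a_j$ of $z_j$, we have $f(x)=\Phi_j(x-z_j)-v_j$. Therefore

$$-v_j\le f(p_{j,i})\le-v_j+128a_j^2\le-v_{j-1}-\tfrac12A^2a_j^2,\tag{3.8}$$

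$$\nabla f(p_{j,i})=r_iw(r_i)\,\nu_{j,i-1}.\tag{3.9}$$

The gradient in (3.9) has norm at least $a_j/2$.

*Step 4: global minimality.* We show that $p_{j,i+1}$ is the unique minimizer of $f$ on $\mathcal S_{j,i}$. On the support of $W_j$, the function $f$ is nondecreasing in the distance to $z_j$, and strictly increasing up to distance $17a_j$. It therefore suffices to consider points outside that support.

For $1\le j'<j$, we have $W_{j'}\ge-v_{j-1}$. For $j'=j+\kappa>j$ and $x\in\mathcal S_{j,i}$, (3.4) and (3.7) give

$$\Phi_{j'}(x-z_{j'})-v_{j'}\ge\big(\tfrac94\kappa^2-\kappa\big)A^2a_j^2-v_j\ge-v_{j-1}.$$

So $W_{j'}(x)\ge-v_{j-1}$ in this case too. Finally, $W_0\ge-1$, and $f\ge0$ outside all supports. By (3.8), $f(p_{j,i+1})<\min\{-v_{j-1},-1\}$, which proves the claim.

*Step 5: the algorithm follows the points.* We first compute $t_k$ along the sequence $0,p_{1,1},p_{1,2},\dots$, using (3.9).

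- At $p_{1,1}$, the gradient is orthogonal to $g_0=-\tau_0u(0)$. So $t_1=0$ and $\cos\phi_1=0$.
- At $p_{j,i+1}$ with $i\ge1$, Lemma 3.4(iii) gives
$$t_k=\frac{r_iw(r_i)\cos\eta_i}{r_{i+1}w(r_{i+1})}=\frac{w(r_i)}{w(r_{i+1})}>1.$$
- At $p_{j+1,1}$, we have $\nu_{j+1,0}=-\nu_{j,M}$. So $\cos\phi_k=-\cos\eta_M<0$ and $t_k<0$.

This gives (c), and $\omega_k=1$ throughout because $b\le1$.

Suppose that the run arrives at $x_k=p_{j,i}$ with $e_{k-1}=u_{j,i-1}$ and $h_{k-1}=\tau_jr_i$. By Step 4, this holds for $k=1$. From (2.3) and (3.9),

$$\cot\psi_k=w(r_i)/\tau_j=\cot\eta_i.$$

Hence $e_k=u_{j,i}$ by (3.5), and $h_k=r_iw(r_i)\sin\eta_i=\tau_jr_{i+1}$. If $i<M$, the search line is $\mathcal S_{j,i}$, and its minimizer is $p_{j,i+1}$. If $i=M$ and $j<J$, the search line is $\mathcal S_{j+1,0}$, its minimizer is $p_{j+1,1}$, and $h_k=H_j$ is the value required for block $j+1$. This completes the induction.

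If $J<\infty$, then $f\ge\min\{-v_{J-1},-1\}$ outside the support of $W_J$. So every iterate after the last block is the point of its search line nearest to $z_J$.

*Step 6: the Wolfe conditions.* Every step has $g_{k+1}^Td_k=0$, so only (1.3) remains. Consider a step inside a well, from radius $r$ to the nearest point of the line, at radius $r'$. Then $s_k^2=r^2-r'^2$ and $h_k=w(r)s_k\le s_k$. Since $w\ge2\delta$,

$$\Delta_k\ge\delta(r^2-r'^2)\ge\delta h_ks_k.$$

For the step from $X_j$ to $p_{j+1,1}$, where $j\ge0$, (3.8) gives

$$\Delta_k\ge\tfrac12A^2a_{j+1}^2\ge\tfrac18A^2a_j^2\ge\tfrac12H_j\Lambda_j\ge\delta h_ks_k.$$

This proves (a) and (b). □

We can now show that (3.2) has the right order of growth.

**Theorem 3.6** (Exponential lower bound)**.** *Let $0<\delta<1/2$. There are $c,K_0>0$, depending only on $\delta$, with the following property. For $n\ge2$ and any positive $L,\Delta,\epsilon$ with $K\ge K_0$, there are a coercive $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ satisfying Assumptions 3.1 and 3.2 such that, for all $b\in[0,1]$, $\mu>1$ and $\sigma\in(\delta,1)$, Algorithm 2.1 has a unique exact run, and*

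$$N\ge\exp\big(cL\Delta/\epsilon^2\big).$$

*Proof.* Apply Lemma 3.5 with $a_j=1$ and $J=\lfloor K\tau_0^2/(A^2L_0)\rfloor$, where $\tau_0=\pi/m_0<1/2$. Choose $K_0$ so that $J\ge1$. Call the resulting function $F$ and set

$$f(x)=\frac{L_0\epsilon^2}{L\tau_0^2}\,F\Big(\frac{L\tau_0}{L_0\epsilon}\,x\Big).$$

Then $\|\nabla^2f\|\le L$ and $f(0)-\inf f\le\Delta$. Gradients are multiplied by $\epsilon/\tau_0$, so their norms are at least $\epsilon$ at $x_0$ and in all $J$ blocks. Thus $N>16^J\ge e^{cK}$. For $n>2$, add $\frac L2\sum_{i>2}(x^{(i)})^2$, which leaves the iterates in the plane. □

By (3.2), every run continued indefinitely has $\min_{i\le k}\|g_i\|=O((\log k)^{-1/2})$. The exponent $1/2$ cannot be increased, even if the constant is allowed to depend on the function.

**Theorem 3.7.** *Let $0<\delta<1/2$ and $\rho>1/2$. There is $f\in C^\infty(\mathbb R^2)$, bounded below and with Lipschitz gradient, such that for every $b\in[0,1]$ Algorithm 2.1, without its stopping test, has an exact run with*

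$$\|g_k\|\ge\tfrac12(2+\log_{16}k)^{-\rho}\qquad\text{for all }k\ge1.$$

*Proof.* We may assume that $\rho\le1$. Apply Lemma 3.5 with $J=\infty$ and $a_j=(j+1)^{-\rho}$. An iterate $x_k$ of block $j$ has $k\ge16^{j-1}$, so $j+1\le2+\log_{16}k$. □

**Remark 3.8.** With exact steps, $\beta_k^{DY}=\beta_k^{FR}$. Also, $\beta_k^{PRP}=(1-t_k)\beta_k^{FR}$. By Lemma 3.5(c), the Touati-Ahmed and Storey rule stated in Section 1, the FR method and the DY method all generate the same blocks of iterates. Theorems 3.6 and 3.7 therefore hold for them as well.

## 4 Effect of the Switching Threshold

Assumptions 3.1 and 3.2 hold throughout this section. In the proofs we rescale so that $L=\epsilon=1$ and $\Delta=K$. We write $\gamma_k=\|g_k\|$ and $T_k=h_k^{-2}$. For $k<N$, the standard quadratic upper bound on $f$ gives $1\le\gamma_k^2\le2K$, and in an exact run it gives $\Delta_k\ge h_k^2/2$.

The next lemma expresses what global minimization on the previous search ray implies for the current step.

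**Lemma 4.1.** *In an exact run,*

$$\Delta_k\le\alpha_kg_{k+1}^Tg_k+\tfrac12L\alpha_k^2\|g_k\|^2\qquad(k<N).\tag{4.1}$$

*Proof.* Let $x'=x_{k+1}+\alpha_kg_k$. If $k=0$, then $x'=x_0$. Otherwise $x'=x_k+\alpha_k\beta_kd_{k-1}$ lies on the previous search ray, because $\beta_k\ge0$. In both cases $f(x')\ge f(x_k)$. Now bound $f(x')$ by the quadratic upper model at $x_{k+1}$. □

The proof of part (a) below uses the restart mechanism behind Property (∗) of Gilbert and Nocedal [8].

**Theorem 4.2** (Polynomial upper bounds)**.** *Let $b>1$. There is a constant $C=C(b,\delta,\sigma)$ such that, in every dimension,*

*(a) every run of Algorithm 2.1 has $N\le C(1+K)^2$;*

*(b) every exact run has $N\le C(1+K)\log(2+K)$.*

*Proof.* We may assume that $N\ge2$. We classify the indices $0\le k\le N-2$.

(a) Let $\lambda=\min\{b-1,1/2\}$, and call $k$ *short* if $s_k\le\lambda$. For such $k$, we have $\|y_k\|\le\lambda\gamma_{k+1}$. Hence $|t_{k+1}-1|\le\lambda$ and $\sin\phi_{k+1}\le\lambda$. The first branch of (2.1) applies, and $\omega_{k+1}\le\sin^2\phi_{k+1}\le1/4$.

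By (2.2), $T_{k+1}\le T_k/2+1$ for short $k$, and $T_{k+1}\le T_k+1$ for all $k$. Since $T_0\le1$, summation gives

$$\sum_{k\text{ short}}T_k\le2N.$$

If at least $N/4$ indices are short, then (3.1) and the Cauchy-Schwarz inequality give

$$K\ge\delta(1-\sigma)\sum_{k\text{ short}}T_k^{-1}\ge\delta(1-\sigma)N/32.$$

Otherwise at least $N/4$ indices are not short. Each of these has $\Delta_k\ge\delta h_ks_k\ge\delta\lambda/\sqrt N$, so $K\ge\delta\lambda\sqrt N/4$. Both cases imply (a).

(b) Put

$$B=\frac{b^2}{b^2-1},\qquad\zeta=\frac{\delta^2}{32(B+2)^2}.$$

Let $n_0$ be the number of indices with $\Delta_k\ge\zeta$, so that $n_0\le K/\zeta$.

Consider an index with $\Delta_k<\zeta$. Condition (1.3) reads $\Delta_k\ge\delta\alpha_k\gamma_k^2$, and (4.1) yields

$$g_{k+1}^Tg_k\ge\frac{\Delta_k}{\alpha_k}-\frac{\alpha_k\gamma_k^2}2\ge\delta\gamma_k^2-\frac{\Delta_k}{2\delta}\ge\frac{\delta\gamma_k^2}2.$$

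Moreover,

$$T_k\ge\frac1{2\zeta}\ge1,\qquad s_k\le\frac{\Delta_k}{\delta h_k}\le\sqrt{T_k},\qquad\gamma_{k+1}\le\gamma_k+s_k\le2\gamma_k\sqrt{T_k}.$$

It follows that $t_{k+1}>0$ and $\cos\phi_{k+1}\ge\delta/(4\sqrt{T_k})$. There are two types of such indices.

*Type 1: $t_{k+1}\le b$.* Here $\omega_{k+1}=1-\cos\phi_{k+1}$, so (2.2) and the choice of $\zeta$ give

$$T_{k+1}\le T_k-\tfrac14\delta\sqrt{T_k}+1\le T_k-(B+1).$$

Let $n_1$ be the number of these indices.

*Type 2: $t_{k+1}>b$.* Here $\gamma_{k+1}<\gamma_k/b$. A maximal string of consecutive indices of this type therefore has length at most $\log_b\sqrt{2K}$. By (2.2), it raises $T$ by at most $\sum_{i\ge0}b^{-2i}=B$. There are at most $n_0+n_1+1$ such strings.

Adding all changes of $T$, we obtain

$$0<T_{N-1}\le1+n_0-(B+1)n_1+B(n_0+n_1+1).$$

Thus $n_1\le(B+1)(n_0+1)$, and

$$N\le(n_0+n_1+1)\big(1+\log_b\sqrt{2K}\big)\le(B+2)(1+K/\zeta)\big(1+\log_b\sqrt{2K}\big).$$

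This proves (b). □

The planar examples of Theorem 3.6 have exponentially large level sets. For exact runs of Kaelo's method this is unavoidable, and their size is optimal up to a factor polynomial in $K$.

**Theorem 4.3.** *Let $n=2$ and $b\ge1$, and let $\{f\le f(x_0)\}$ have diameter at most $D$. Then every exact run satisfies*

$$N\le2K\big(1+4(LD/\epsilon)^2\big).$$

*For $b=1$ and $\delta<1/2$, the exponent $2$ is sharp: no bound $N\le C(1+K)^p(1+LD/\epsilon)^q$ with constants $C,p$ and $q<2$ holds for all such runs.*

*Proof.* The level set contains a global minimizer, so after rescaling we have $\gamma_k\le D$ and $s_k\le D$. We show by induction that $\cot\psi_k\le2D$ for $k<N$. This is clear for $k=0$.

By (2.3), $\cot\psi_{k+1}=\omega_{k+1}\gamma_{k+1}/h_k$ and $h_k=\gamma_k\sin\psi_k$. If $\psi_k\ge\pi/3$, then $h_k\ge1/2$ and the bound follows. Suppose instead that $\cos\psi_k>1/2$. In the plane, $g_{k+1}\perp e_k$ implies $\cos\phi_{k+1}=\pm\cos\psi_k$. There are three cases.

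- If $t_{k+1}>b\ge1$, then $\gamma_{k+1}<\gamma_k\cos\psi_k$. Hence $\cot\psi_{k+1}<\cot\psi_k$.
- If $0\le t_{k+1}\le b$, then $\omega_{k+1}=1-\cos\psi_k\le\sin\psi_k$. Hence $\cot\psi_{k+1}\le\gamma_{k+1}/\gamma_k\le D$.
- If $t_{k+1}<0$, then (4.1) gives $\gamma_k\gamma_{k+1}\cos\psi_k\le\frac12\alpha_k\gamma_k^2=\frac12h_ks_k$. Hence $\cot\psi_{k+1}\le s_k\le D$.

This completes the induction. Therefore $\Delta_k\ge\frac12\sin^2\psi_k\ge1/(2+8D^2)$, and summation gives the upper bound.

The examples of Theorem 3.6 have $K=O(J)$ and $N>16^J$. By Lemma 3.5(d), they have $LD/\epsilon=O(4^J)$. Letting $J\to\infty$ proves sharpness. □

**Remark 4.4.** Theorem 4.3 does not extend to general Wolfe steps. In Lemma 3.5, take $a_j=1$ and shorten the connecting steps to $\Lambda_j=10A(j+1)$. Then $\|z_{j'}-z_j\|\ge(10A-32)j'>4Aj'$, so the wells remain disjoint. The directions computed in Step 5 are unchanged, and (1.3) only becomes easier to satisfy. The points $p_{j,i}$ thus form a run whose steps are strict local minimizers satisfying the strong Wolfe conditions. It has more than $16^J$ iterations, and the level set can be given diameter $O(J^2)$.

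## 5 Conclusion

For $\delta<1/2$, the worst-case iteration count of Kaelo's method on functions that are bounded below and have Lipschitz gradient is $\exp\Theta(L\Delta/\epsilon^2)$. The logarithmic rate implicit in its convergence proof cannot be improved by restricting to two variables or by minimizing globally along every search line. Raising the switching threshold from $1$ to any fixed larger number makes the count polynomial, and for exact runs it brings the count within a logarithmic factor of the steepest descent bound.

These are worst-case statements about the steps that the algorithm accepts, and they do not predict the behaviour of a particular inexact line search code. We have not determined whether the bounds of Theorem 4.2 are sharp, or whether a polynomial bound like that of Theorem 4.3 holds for $b=1$ in three or more variables.
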